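\documentclass[11pt,a4paper]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Ball}{\mathbb{B}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\Pj}{\mathsf{P}}
\newcommand{\KL}{D_{\mathrm{KL}}}
\newcommand{\eps}{\varepsilon}
\newcommand{\dmin}{d_{\min}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Ent}{Ent}

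\title{Dimension Plus Entropy: Interactive Operator-Norm Estimation of\\
Structured Cross-Covariances in the Vertical-Split Model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study operator-norm estimation of a structured cross-covariance matrix by two agents who hold $d_1$ and $d_2$ coordinates of the same $\sigma$-sub-Gaussian samples and may interact using public randomness. Let $d=d_1+d_2$. For $s$-sparse matrices, the one-shot scheme of Tan and Han has a cost proportional to the product $ds$. We show that with interaction, the dimension and the complexity of the structure add, whatever the structure is. A class whose metric entropy is $H$, at a scale polylogarithmically below $\eps$, can be estimated to error $\eps$ with $\tilde O(\sigma^4(d+H)/\eps^2)$ bits, $\tilde O(\sigma^4d/\eps^2)$ samples and polylogarithmically many rounds. For every class of matrices of norm at most $\sigma^2/8$, we characterize the communication cost by local metric entropy, up to an additive $\sigma^4d/\eps^2$ and polylogarithmic factors in the budget and the accuracy.

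Specifically, for $d_1=d_2$ and $\eps\le\sigma^2/320$, the cost of $s$-sparse estimation is $\tilde\Theta(\sigma^4(d+s)/\eps^2)$, while one-shot schemes need $\Omega(\sigma^4d\min(s,d)/\eps^2)$ bits. We also determine the cost for row-sparse, banded, low-rank, group-sparse and Toeplitz matrices up to polylogarithmic factors, and prove an oracle inequality that adapts to unknown structure. Our main tool, proved by optimal transport, uses few Gaussian observations to confine most of a covariance matrix to a small subspace. The schemes are not computationally efficient.
\end{abstract}

\section{Introduction}

In distributed estimation, communication cost and statistical complexity need not go together. For a sparse Gaussian mean, with the samples divided among machines, Garg, Ma and Nguyen \cite{GMN} gave a protocol whose cost depends on both the dimension and the sparsity. Braverman et al.\ \cite{BGMNW} showed that its tradeoff is optimal up to logarithms, even with interaction.

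In the \emph{vertical split}, two agents see different coordinates of the same samples, and the target is the cross-covariance $C_{21}\in\R^{d_2\times d_1}$. Take $\sigma=1$ and $d=d_1+d_2$ in this introduction. Rahmani, Yassaee and Aref \cite{RYA} showed that estimating an unstructured matrix to operator-norm error $\eps$ costs $\tilde\Theta(d^2/\eps^2)$ bits in one shot and $\tilde\Theta(d_1d_2/\eps^2)$ bits with interaction. When $d_1=d_2$, interaction therefore saves at most logarithms. Tan and Han \cite{TH} then studied $s$-sparse matrices under the Frobenius norm. For $s\le d_1\wedge d_2$ and small $\eps$, they found the one-shot cost to be $\tilde\Theta(ds/\eps^2)$. They asked whether one can adapt to unknown $s$, and whether banded, low-rank, Toeplitz or group-sparse structure also reduces communication.

The product $ds$ has a simple origin. About $s/\eps^2$ samples are needed, and each costs about $d$ bits to send. Yet the answer can be written in about $s$ bits, up to logarithms. This raises a general question: \emph{must the dimension multiply the complexity of the structure, or can the agents pay for each of them once?}

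We show that in operator norm they can pay for each once, for every structured class. This is the norm that controls singular values and singular subspaces. For example, let $d_1=d_2$ and let $C_{21}$ have $d$ nonzero entries. A one-shot scheme needs $\Omega(d^2/\eps^2)$ bits, as many as for a dense matrix. Our scheme uses $\tilde O(d/\eps^2)$ bits.

The scheme does not transmit the samples. It fits a structured matrix roughly, and then finds a subspace of half the dimension outside which the fit is already accurate. It continues inside that subspace, where matrix--vector products are cheaper to communicate. The difficulty is to find the subspace with far fewer products than its dimension, knowing nothing about the class except its size.

\subsection{Main Contributions}

\begin{enumerate}[label=(\roman*)]
\item \textbf{A scheme for every class} (Theorem~\ref{thm:upper}). For any class $\cK$, error $\eps$ is attainable with $\tilde O(d/\eps^2+\Psi_\cK(\eps/\lambda))$ bits and $\tilde O(d/\eps^2)$ samples. Here $\lambda$ is polylogarithmic in $d/\eps$, and $\Psi_\cK(\eps)$ is the largest ratio of local entropy to squared scale at scales at least $\eps$.

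\item \textbf{Lower bounds} (Theorems~\ref{thm:entropy} and~\ref{thm:dimension}). If the matrices in $\cK$ have norm at most $1/8$, every interactive scheme needs $\Omega(\Psi_\cK(20\eps))$ bits. For small $\eps$, a single nonzero entry at an unknown position already costs $\Omega((d_1\wedge d_2)/\eps^2)$ bits.

\item \textbf{Adaptation and examples} (Theorem~\ref{thm:oracle}, Corollaries~\ref{cor:sparse} and~\ref{cor:other}). One scheme competes with all matrices in a countable family, each charged its description length. For $d_1=d_2$, we obtain matching bounds, up to polylogarithmic factors, for all the structures named above. This answers the two questions of \cite{TH} in their interactive, operator-norm form.

\item \textbf{Subspace localization} (Proposition~\ref{prop:local}). Suppose that a positive semidefinite matrix $\Gamma$ of trace $100r$ lies mostly in one of $e^H$ known subspaces of dimension $r$. Then $O(1+H/r)$ draws from $N(0,I+\Gamma)$ suffice to find a subspace of dimension $O(r)$ that captures most of its trace on average. This result drives the scheme.
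\end{enumerate}

\subsection{Related Work}

\paragraph{Distributed covariance and correlation estimation.}
The closest works are \cite{RYA,TH}. Hadar, Liu, Polyanskiy and Shayevitz \cite{HLPS} settled interactive estimation of a scalar correlation. Our entropy lower bound is a short consequence of their divergence inequality and their use of public randomness to shift a correlation. Sahasranand and Tyagi \cite{ST} studied testing the correlation between a vector and a scalar. In the horizontal split, Acharya et al.\ \cite{ACST} showed that interaction can help with sparse means.

\paragraph{Centralized estimation under structure.}
With $b$ nonzero entries per row, thresholding a covariance matrix gives operator-norm error of order $b\sqrt{\ln d/m}$ from $m$ samples \cite{BL}. This rate is optimal in the regime studied by Cai and Zhou \cite{CZ}. Sending enough samples for that guarantee costs about $db^2/\eps^2$ bits, whereas Corollary~\ref{cor:other} gives $\tilde O(db/\eps^2)$. Our use of local entropy and description length follows \cite{Birge,BC,YB}, and our adaptation step is Lepski's method \cite{Lepski}.

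\paragraph{Matrix--vector algorithms.}
Amsel et al.\ \cite{Amsel} showed that $\tilde\Theta(\sqrt{\ln|\cF|})$ matrix--vector products are needed and suffice, in the worst case, for near-optimal Frobenius approximation from a finite family $\cF$. Our cost measure is different, since a product becomes cheaper when it is restricted to a subspace. Our rough fit is the standard sketching estimator recalled in \cite{Amsel}. Taking matrix powers to expose large singular values is also standard \cite{HMT}.

\paragraph{Information-theoretic techniques.}
Lemma~\ref{lem:stein} relates the entropy of a Gaussian mixture to its Stein kernel; see \cite{LNP,Fathi} for related uses of Stein kernels. Its proof adapts the transport arguments of Cordero-Erausquin \cite{CE} and Serre \cite{Serre}. Averaging over both signs of a correlation, as in Lemma~\ref{lem:twosided}, is an idea of Chakrabarti and Regev \cite{CR}.

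\subsection{Paper Organization}
Sections~\ref{sec:problem} and~\ref{sec:prelim} give the model and the results we cite. Section~\ref{sec:main} states our theorems, and Section~\ref{sec:lower} proves the lower bounds. Section~\ref{sec:protocol} proves the localization result and describes the protocol. Section~\ref{sec:discussion} lists open problems. The appendices complete the achievability proofs.

\section{Problem Formulation}\label{sec:problem}

\subsection{Data Model and Vertical Split}
Let $Z=(X_1,X_2)\in\R^{d_1}\times\R^{d_2}$ be $\sigma$-sub-Gaussian, meaning that
\[
\E\, e^{\langle u,Z-\E Z\rangle}\le e^{\sigma^2|u|^2/2}\qquad\text{for all }u\in\R^d .
\]
From $m$ independent copies of $Z$, Agent~$k$ receives the matrix $\bX_k\in\R^{d_k\times m}$ of copies of $X_k$. The target is $C_{21}=\mathrm{Cov}(X_2,X_1)$. Its operator norm is at most $\sigma^2$.

\subsection{Communication Model and Minimax Objective}

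\begin{definition}[Schemes]
A \emph{scheme} with budget $B$ uses a public random variable $\omega$ independent of the data. The agents write at most $B$ bits on a public board. The board and $\omega$ determine who writes next and when to stop. Each bit is a function of $\omega$, the board and the writer's data. A server computes $\hat C_{21}$ from $\omega$ and the final board $\Pi$. A \emph{round} is a maximal run of bits from one agent. The scheme is \emph{one-shot} if Agent~$k$ writes a single message $M_k$ of $B_k$ bits that depends only on $\omega$ and $\bX_k$.
\end{definition}

Private randomness can be included in $\omega$. For fixed $\omega$ there are at most $2^B$ transcripts, and the inputs producing a given transcript form a product set.

A scheme has \emph{error $\eps$ on a class $\cK$} of $d_2\times d_1$ matrices if $\E\|\hat C_{21}-C_{21}\|_{\mathrm{op}}\le\eps$ for every $\sigma$-sub-Gaussian law with $C_{21}\in\cK$. Let $B^*(\cK,\eps)$ be the least budget of such a scheme, with no restriction on the sample size or the number of rounds.

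\subsection{Structure Model}
A class is any nonempty set of matrices of operator norm at most $\sigma^2$. We write $\mathcal S(s)$ for the class of all such matrices with at most $s$ nonzero entries.

\begin{definition}[Local entropy]
Let $H_\cK(\delta)$ be the logarithm of the largest size of a subset of $\cK$ that lies in a closed operator-norm ball of radius $2\delta$ and has pairwise distances greater than $\delta$. Set
\[
\Psi_\cK(\eps)=\sup_{\delta\ge\eps}\frac{\sigma^4H_\cK(\delta)}{\delta^2}.
\]
\end{definition}

\subsection{Notation}
We write $\|\cdot\|$ for the operator norm, $\|\cdot\|_F$ for the Frobenius norm and $|\cdot|$ for the Euclidean norm. The closed operator-norm ball of radius $t$ around $F$ is $\Ball(F,t)$, and $\Ball(t)=\Ball(0,t)$. The orthogonal projection onto a subspace $S$ is $\Pj_S$. Put $d=d_1+d_2$ and $\dmin=d_1\wedge d_2$. Entropies are in nats, and $h$ is differential entropy. The letter $c$ and the constants in $O(\cdot)$ and $\Omega(\cdot)$ are universal. For $0<\eps\le\sigma^2$, the notation $\tilde O$, $\tilde\Theta$ hides a universal power of $\ln(4d\sigma^2/\eps)$.

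\section{Preliminaries}\label{sec:prelim}

\subsection{Concentration Inequalities}

\begin{lemma}[From {\cite[Lemma F.1]{RYA}}]\label{lem:conc}
Let $\xi,\xi'\in\R^n$ be centered $1$-sub-Gaussian vectors, possibly dependent. Let $0<\eta\le1$, $u\ge0$ and $N\ge c(n+u)/\eta^2$. With probability at least $1-e^{-u}$, the average of $N$ independent copies of $\xi\xi'^\top$ is within $\eta/2$ of its mean in operator norm.
\end{lemma}

We also use the Chernoff bounds $\Pr(\chi^2_a\le a/2)\le e^{-a/16}$ and $\Pr(\chi_a^2\ge2a)\le e^{-a/8}$.

\subsection{Strong Data Processing and Fano's Inequality}
For $\|A\|\le1$, let $P_A$ be the centered Gaussian law with covariance
\[
\frac{\sigma^2}{2}\begin{pmatrix}I&A^\top\\A&I\end{pmatrix}.
\]
It is $\sigma$-sub-Gaussian and has $C_{21}=\sigma^2A/2$. For a given scheme, let $\Pi_A$ be the law of $(\Pi,\omega)$ under $P_A$.

\begin{lemma}[{\cite[Eq.~(10)]{HLPS}}]\label{lem:hlps}
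Suppose that the agents hold the two components of independent pairs of standard normal variables with correlation $\rho$. For any scheme with budget $B$, the divergence of the law of $(\Pi,\omega)$ from its law at correlation zero is at most $\rho^2B\ln2$.
\end{lemma}

\begin{lemma}[{\cite[Theorems 3.1 and 3.3]{RYA}}, as applied in {\cite[Section 5]{TH}}]\label{lem:csdpi}
Let $A$ be random, with finitely many values of norm less than $1$, and draw the data from $P_A$. Every one-shot scheme satisfies
$I(A;M_1,M_2,\omega)\le\|\E AA^\top\|\,B_2\ln2$.
\end{lemma}

In both lemmas, public randomness is handled by conditioning on $\omega$.

\begin{lemma}[Fano]\label{lem:fano}
If $V$ is uniform on $N\ge2$ values and can be guessed from $T$ with error probability at most $1/10$, then $I(V;T)\ge0.4\ln N$.
\end{lemma}

Indeed, Fano's inequality gives $I(V;T)\ge0.9\ln N-0.326$, and $0.326<0.5\ln2$.

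\subsection{Optimal Transport}

\begin{lemma}[Brenier, McCann, Talagrand; {\cite[Theorems 2.12 and 4.8]{Villani}, \cite{Talagrand}}]\label{lem:ot}
Let $f,g$ be probability densities on $\R^n$ with finite second moments. There is a convex function $\psi$ whose gradient maps $f$ to $g$. Its almost-everywhere Hessian satisfies
$f=g(\nabla\psi)\det\nabla^2\psi$, $f$-almost everywhere. If $f$ is the standard Gaussian density, then $\int|\nabla\psi(x)-x|^2f(x)\,dx\le2\KL(g\|f)$.
\end{lemma}

The distributional Hessian of a finite convex function is a positive semidefinite matrix measure, whose absolutely continuous part is $\nabla^2\psi$.

\subsection{Packing and Covering}\label{sec:packing}
We use the usual volume bounds in a normed space of dimension $t$. For $\eta\le1$, the unit ball has an $\eta$-net of size at most $(3/\eta)^t$. A maximal subset of a ball of radius $2\delta$ with pairwise distances greater than $\delta$ is a $\delta$-net of that ball, and has between $2^t$ and $5^t$ elements.

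\section{Main Results}\label{sec:main}

\subsection{Lower Bounds}

\begin{theorem}[Entropy Lower Bound]\label{thm:entropy}
For every class $\cK\subset\Ball(\sigma^2/8)$ and every $\eps>0$,
\[
B^*(\cK,\eps)\ge\frac{1}{640}\,\Psi_\cK(20\eps).
\]
\end{theorem}

\begin{theorem}[Dimension Lower Bounds]\label{thm:dimension}
Let $0<\eps\le\sigma^2/320$.
\begin{enumerate}[label=(\roman*)]
\item If $\cK$ contains $\mathcal S(1)\cap\Ball(\sigma^2/8)$, then $B^*(\cK,\eps)\ge\sigma^4\dmin/(2500\,\eps^2)$.
\item Let $1\le t\le d_1$. Suppose that $\cK$ contains every matrix in $\Ball(\sigma^2/8)$ supported on the first $t$ entries of some row. Then every one-shot scheme with error $\eps$ on $\cK$ has $B_2\ge\sigma^4d_2t/(16000\,\eps^2)$.
\end{enumerate}
\end{theorem}

\subsection{Achievability of Bounds}

The next two theorems are the main results.

\begin{theorem}[Achievability for Every Class]\label{thm:upper}
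There is a universal constant $c$ with the following property. Let $\cK$ be any class, let $0<\eps\le\sigma^2$, and put $\lambda=\ln^c(4d\sigma^2/\eps)$. Then
\[
B^*(\cK,\eps)\le\lambda\left(\frac{\sigma^4d}{\eps^2}+\Psi_\cK(\eps/\lambda)\right).
\]
A scheme with this budget needs at most $\lambda$ rounds and $\lambda\sigma^4d/\eps^2$ samples.
\end{theorem}

\begin{remark}[Matching the lower bound]
For $\cK\subset\Ball(\sigma^2/8)$, Theorems~\ref{thm:entropy} and~\ref{thm:upper} differ by polylogarithmic factors in the budget and the accuracy, and by the additive term $\sigma^4d/\eps^2$. That term is absorbed if $H_\cK(20\eps)=\Omega(d)$. It is also necessary if $\dmin=\Omega(d)$ and Theorem~\ref{thm:dimension}(i) applies.
\end{remark}

\begin{theorem}[Oracle Inequality]\label{thm:oracle}
Let $\cF$ be a nonempty countable family of $d_2\times d_1$ matrices, with description lengths $\Lambda(F)$ satisfying $\sum_{F\in\cF}e^{-\Lambda(F)}\le1$. For all $m,B\ge2$, there is a scheme with $m$ samples, budget $B$ and $O(\ln^4B)$ rounds such that, for every $\sigma$-sub-Gaussian law,
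\[
\E\|\hat C_{21}-C_{21}\|\le c\ln^8(B)\,\inf_{F\in\cF}\left\{\|C_{21}-F\|+\sigma^2\sqrt{\frac{d+\Lambda(F)}{B}}+\sigma^2\sqrt{\frac dm}\right\}.
\]
\end{theorem}

\begin{corollary}[Sparse Matrices]\label{cor:sparse}
For $1\le s\le d_1d_2$ and $0<\eps\le\sigma^2/320$,
\[
\Omega\!\left(\frac{\sigma^4(\dmin+s)}{\eps^2}\right)\le B^*(\mathcal S(s),\eps)\le\tilde O\!\left(\frac{\sigma^4(d+s)}{\eps^2}\right).
\]
One-shot schemes need $\Omega(\sigma^4d\,(s\wedge\dmin)/\eps^2)$ bits. Moreover, for all $m,B\ge2$, a single scheme with $m$ samples and budget $B$ has error at most
\[
c\,\sigma^2\ln^9(dB)\left(\sqrt{\frac{d+s}{B}}+\sqrt{\frac dm}\right)
\]
on $\mathcal S(s)$, simultaneously for all $s$.
\end{corollary}

\begin{corollary}[Other Structures]\label{cor:other}
Let $d_1=d_2=n$, $1\le b\le n$ and $0<\eps\le\sigma^2/320$. Let $\cK$ consist of the matrices $F\in\Ball(\sigma^2)$ with one fixed property from this list:
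\begin{enumerate}[label=(\alph*),itemsep=0pt]
\item at most $b$ nonzero entries in each row and each column;
\item $F_{ij}=0$ whenever $|i-j|\ge b$;
\item rank at most $b$;
\item at most $b$ nonzero rows;
\item Toeplitz structure, in which case we put $b=1$.
\end{enumerate}
Then $B^*(\cK,\eps)=\tilde\Theta(\sigma^4nb/\eps^2)$. In cases (c) and (d), one-shot schemes need $\Omega(\sigma^4n^2/\eps^2)$ bits, even for $b=1$.
\end{corollary}

\section{Proof of Lower Bounds}\label{sec:lower}

\subsection{Proof Architecture}
The three bounds use different Gaussian families.
\begin{center}
\begin{tabular}{@{}llll@{}}
\toprule
Section & Schemes & Hypothesis family & Main tool\\
\midrule
\ref{sec:lb-entropy} & interactive & a local packing of $\cK$ & Lemma~\ref{lem:hlps}\\
\ref{sec:lb-entry} & interactive & one hidden entry & Lemma~\ref{lem:twosided}\\
\ref{sec:lb-row} & one-shot & one hidden row & Lemma~\ref{lem:csdpi}\\
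\bottomrule
\end{tabular}
\end{center}
When using $P_A$, we rescale the data so that both marginals are standard normal. In each case, Markov's inequality shows that a scheme with error $\eps$ identifies a hypothesis with error probability at most $1/10$, provided that the cross-covariances are at least $20\eps$ apart.

\subsection{Communication Lower Bound from Local Entropy}\label{sec:lb-entropy}

\begin{lemma}\label{lem:shift}
If $\|A_0\|\le1/2$ and $\|A-A_0\|\le1/2$, every scheme with budget $B$ satisfies
$\KL(\Pi_A\|\Pi_{A_0})\le4\|A-A_0\|^2B$.
\end{lemma}

\begin{proof}
Assume $A\ne A_0$, and put $\rho=2\|A-A_0\|$ and $T=2(A-A_0)/\rho$. Suppose that the agents hold standard normal vectors $\xi,\xi'\in\R^{d_1}$ with cross-covariance $\varrho I$, where $\varrho\in\{0,\rho\}$. Publicly draw a Gaussian pair $(Y_1,Y_2)$ with identity marginal covariances and cross-covariance $2A_0$, and an independent standard normal vector $g$. The agents form
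\[
X_1=\frac{\xi+Y_1}{\sqrt2},\qquad X_2=\frac{T\xi'+(I-TT^\top)^{1/2}g+Y_2}{\sqrt2}.
\]
The marginals are standard normal. The cross-covariance is $A$ if $\varrho=\rho$, and $A_0$ if $\varrho=0$. Generate every sample in this way, run the scheme, and apply Lemma~\ref{lem:hlps}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:entropy}]
Fix $\delta\ge20\eps$ with $H_\cK(\delta)>0$, and let $F_1,\dots,F_N$ attain $H_\cK(\delta)$. The matrices $A_v=2F_v/\sigma^2$ satisfy $\|A_v\|\le1/4$ and $\|A_v-A_1\|\le8\delta/\sigma^2$. Draw $V$ uniformly and the data from $P_{A_V}$. Lemmas~\ref{lem:fano} and~\ref{lem:shift} give
\[
0.4\,H_\cK(\delta)\le I(V;\Pi,\omega)\le\max_v\KL(\Pi_{A_v}\|\Pi_{A_1})\le256\,\delta^2B/\sigma^4.
\]
Rearrange and take the supremum over $\delta$.
\end{proof}

\subsection{Communication Lower Bound for a Hidden Entry}\label{sec:lb-entry}

Let $\gamma$ be the standard Gaussian measure on $\R^m$, and write $\Ent f=\int f\ln f\,d\gamma$. Under $\E_\varrho$, the vectors $\xi,\xi'$ are jointly Gaussian, each with law $\gamma$, and have cross-covariance $\varrho I$.

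\begin{lemma}\label{lem:twosided}
For bounded probability densities $f,g$ with respect to $\gamma$, and $0<\rho<1$,
\[
-\frac12\sum_{\varrho=\pm\rho}\ln\E_\varrho[f(\xi)g(\xi')]\le\frac{2\rho^2}{1-\rho^2}\,(\Ent f+\Ent g).
\]
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:ot}, there are maps $x\mapsto x+u(x)$ and $x\mapsto x+v(x)$ that send $\gamma$ to $f\gamma$ and $g\gamma$, with $\|u\|_2^2\le2\Ent f$ and $\|v\|_2^2\le2\Ent g$ in $L^2(\gamma)$. Put $Y=\xi+u(\xi)$ and $Y'=\xi'+v(\xi')$. The log-density of $(\xi,\xi')$ with respect to $\gamma\otimes\gamma$ is
\[
\Phi(x,x')=\text{const}+\frac{\varrho\langle x,x'\rangle-\rho^2(|x|^2+|x'|^2)/2}{1-\rho^2}.
\]
Apply the Donsker--Varadhan inequality with reference measure $f\gamma\otimes g\gamma$. Since $I(Y;Y')\le I(\xi;\xi')=\E_\varrho\Phi(\xi,\xi')$, we obtain
\begin{align*}
\ln\E_\varrho[f(\xi)g(\xi')]&\ge\E_\varrho\Phi(Y,Y')-\E_\varrho\Phi(\xi,\xi')\\
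&=\frac{\varrho\,\E_\varrho\langle u(\xi),v(\xi')\rangle-\rho^2(\|u\|_2^2+\|v\|_2^2)/2}{1-\rho^2}.
\end{align*}
The terms linear in $u$ and $v$ cancel because $\E_\varrho[\xi'\mid\xi]=\varrho\xi$ and $\E_\varrho[\xi\mid\xi']=\varrho\xi'$.

If $u_j,v_j$ are the Hermite components of degree $j$, then $\E_\varrho\langle u(\xi),v(\xi')\rangle=\sum_{j\ge0}\varrho^j\langle u_j,v_j\rangle$. Averaged over the two signs, the first term in the numerator becomes
\[
\sum_{j\text{ odd}}\rho^{j+1}\langle u_j,v_j\rangle\ge-\rho^2\|u\|_2\|v\|_2 .
\]
The averaged numerator is therefore at least $-\rho^2(\|u\|_2^2+\|v\|_2^2)$, which proves the claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:dimension}(i)]
Put $\rho=40\eps/\sigma^2\le1/8$ and $A_{i,\pm}=\pm\rho\,e_ie_i^\top$ for $i\le\dmin$. Fix $\omega$ and a transcript $\pi$ of positive probability $P_0(\pi)$. Let $\mathcal A_1\times\mathcal A_2$ be the set of inputs producing it. Let $f_i$ be the density, relative to $\gamma$, of row $i$ of a standard Gaussian matrix conditioned on $\mathcal A_1$. Define $g_i$ in the same way from $\mathcal A_2$. Then
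\[
\frac{P_{A_{i,\pm}}(\pi)}{P_0(\pi)}=\E_{\pm\rho}[f_i(\xi)g_i(\xi')],
\qquad\sum_{i\le\dmin}(\Ent f_i+\Ent g_i)\le\ln\frac1{P_0(\pi)}.
\]
The inequality is superadditivity of relative entropy with respect to a product measure. Apply Lemma~\ref{lem:twosided}, and average over $\pi$ and $\omega$ under $P_0$. This gives
\[
\frac1{2\dmin}\sum_{i,\pm}\KL(\Pi_0\|\Pi_{A_{i,\pm}})\le\frac{2\rho^2B\ln2}{(1-\rho^2)\dmin}\le\frac{2\rho^2B}{\dmin}.
\]
Each alternative has cross-covariance of norm $20\eps$. A scheme with error $\eps$ thus has total variation distance at least $0.8$ between $\Pi_0$ and $\Pi_{A_{i,\pm}}$. By Pinsker's inequality, each divergence is at least $1.28$. Hence $B\ge0.64\,\dmin/\rho^2$.
\end{proof}

\subsection{Communication Lower Bound for One-Shot Schemes}\label{sec:lb-row}

\begin{proof}[Proof of Theorem~\ref{thm:dimension}(ii)]
Put $\delta=20\eps$. Choose $2^t$ vectors $u_v\in\R^{d_1}$, supported on the first $t$ coordinates, with norms at most $2\delta$ and pairwise distances greater than $\delta$. Draw $V$ and a row index $J\le d_2$ independently and uniformly, and let $A=2e_Ju_V^\top/\sigma^2$. Then $\|\E AA^\top\|\le16\delta^2/(\sigma^4d_2)$. Given $J$, the server can guess $V$ with error probability at most $1/10$. Lemmas~\ref{lem:fano} and~\ref{lem:csdpi} give
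\[
0.4\,t\ln2\le I(V;M_1,M_2,\omega\mid J)\le I(A;M_1,M_2,\omega)\le\frac{16\delta^2B_2\ln2}{\sigma^4d_2}.\qedhere
\]
\end{proof}

\section{Achievability Protocol and Proof Sketch}\label{sec:protocol}

By rescaling, we take $\sigma=1$ from now on. Both achievability theorems follow from the next proposition.

\begin{proposition}[Finite Families]\label{prop:core}
Let $\cF\subset\Ball(2)$ be a nonempty finite family with $\ln|\cF|\le H$. Let $0<\eta\le1$, and let $L$ be an integer with $2^L\ge(d+H)/\eta$. There is a scheme with finitely many possible outputs that uses
\[
O\!\left(\frac{L^9(d+H)}{\eta^2}\right)\text{ bits},\qquad O(L^4)\text{ rounds},\qquad O\!\left(\frac{d+L^2}{\eta^2}\right)\text{ samples},
\]
and has the following guarantee. If $\|C_{21}-F_*\|\le\eta$ for some $F_*\in\cF$, then $\|\hat C_{21}-C_{21}\|\le\kappa\eta$ with probability at least $1-2^{-L}$. Here $\kappa=c_0L^{5/2}$, and $c_0\ge1$ is universal.
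\end{proposition}

\subsection{Results on Subspace Localization}

Observing a Gaussian vector may leave much uncertainty about its covariance. The next lemma says that the observation must then have large entropy.

\begin{lemma}\label{lem:stein}
Let $\Sigma$ be a random positive definite $n\times n$ matrix with finitely many values. Given $\Sigma$, let $y\sim N(0,\Sigma)$. Then
\[
h(y)-\frac n2\ln(2\pi e)\ge\E\ln\det\E[\Sigma\mid y]-\frac12\ln\det\E\Sigma.
\]
\end{lemma}

\begin{proof}
Replacing $y$ by $Ty$, with $T$ invertible, adds $\ln|\det T|$ to both sides. We may therefore assume $\E\Sigma=I$. Let $f$ be the density of $y$, and let $\nabla\psi$ map it to the standard Gaussian density as in Lemma~\ref{lem:ot}. Since $f>0$ everywhere, the convex function $\psi$ is finite everywhere. Take logarithms in the determinant identity of that lemma. Both log-densities are integrable, and we get
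\begin{equation}\label{eq:ma}
\E\ln\det\nabla^2\psi(y)=\frac n2\ln(2\pi e)-h(y).
\end{equation}

Fix a possible value of $\Sigma$, and let $\phi$ be the density of $N(0,\Sigma)$. Then $\Sigma\nabla\phi(x)=-x\phi(x)$. Also $\nabla\psi\in L^2(\phi)$, because $\phi$ is at most a constant multiple of $f$. Let $0\le\chi_R\le1$ be smooth and compactly supported, with $\chi_R\to1$ and $|\nabla\chi_R|\le c/R$. Integrating by parts and dropping the nonnegative singular part of the Hessian gives
\[
\int\chi_R\tr(\Sigma\nabla^2\psi)\,\phi\le\int\chi_R\langle x,\nabla\psi\rangle\,\phi-\int\langle\Sigma\nabla\chi_R,\nabla\psi\rangle\,\phi.
\]
Let $R\to\infty$, using Fatou's lemma on the left, and average over $\Sigma$. With $\bar\Sigma=\E[\Sigma\mid y]$, the Cauchy--Schwarz inequality yields
\[
\E\tr\big(\bar\Sigma\,\nabla^2\psi(y)\big)\le\E\langle y,\nabla\psi(y)\rangle\le n.
\]
For positive definite $X,Y$ we have $\ln\det X+\ln\det Y\le\tr(XY)-n$. Hence $\E\ln\det\bar\Sigma\le-\E\ln\det\nabla^2\psi(y)$, and \eqref{eq:ma} completes the proof.
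\end{proof}

\begin{proposition}[Subspace Localization]\label{prop:local}
Let $r\ge1$ be an integer and $\ell=100r$. Let $\cW$ be a nonempty family of at most $e^H$ subspaces of $\R^n$, each of dimension at most $r$. Call a matrix $\Gamma\succeq0$ \emph{admissible} if
\[
\tr\Gamma\le\ell\qquad\text{and}\qquad\tr(\Pj_{W^\perp}\Gamma)\le\ell/20\quad\text{for some }W\in\cW.
\]
Put $q=\lceil20(1+2H/\ell)\rceil$. There is a randomized rule, with finitely many possible outputs, that maps $y_1,\dots,y_q\in\R^n$ to a subspace $S$ of dimension at most $\ell$ and has the following property. If $\Gamma$ is admissible and the $y_t$ are independent $N(0,I+\Gamma)$ vectors, then
\[
\E\tr(\Pj_{S^\perp}\Gamma)\le\ell/4.
\]
\end{proposition}

The rule need not identify $W$, and $S$ need not belong to $\cW$. The number of observations may be far smaller than both $r$ and $H$.

\begin{proof}
\emph{A rule for each prior.}
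Let $\Gamma$ be random with finitely many admissible values. Choose a witness $W\in\cW$ for each value, so that $W$ is a random variable of entropy at most $H$. Define
\[
\Gamma_t=\E[\Gamma\mid y_1,\dots,y_t],\qquad a_t=\E\ln\det(I+\Gamma_t).
\]
By concavity of $\ln\det$, we have $\ell\ge a_0\ge a_1\ge\dots\ge0$.

The matrix $\E[\Gamma\mid W]$ has trace at most $\ell$ on $W$ and at most $\ell/20$ on $W^\perp$. The determinant of a positive definite matrix is at most the product of the determinants of its diagonal blocks. Therefore
\[
\ln\det(I+\E[\Gamma\mid W])\le r\ln(1+\ell/r)+\ell/20=:\beta.
\]
Since Gaussians maximize entropy for a given covariance,
\[
h(y_{t+1}\mid y_1,\dots,y_t,W)\le h(y_{t+1}\mid W)\le\frac n2\ln(2\pi e)+\frac\beta2.
\]
On the other hand, Lemma~\ref{lem:stein}, applied to the posterior law of $I+\Gamma$, gives
\[
h(y_{t+1}\mid y_1,\dots,y_t)\ge\frac n2\ln(2\pi e)+a_{t+1}-\frac{a_t}2.
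\]
Subtracting, we find
\[
I(W;y_{t+1}\mid y_1,\dots,y_t)\ge\frac{a_{t+1}-\beta}2-\frac{a_t-a_{t+1}}2.
\]
Sum over $0\le t<q$. By the chain rule, the left side sums to at most $H$. Since $a_{t+1}\ge a_q$, we obtain $2H\ge q(a_q-\beta)-a_0$. Thus
\[
a_q\le\beta+\frac{2H+\ell}q\le\Big(\frac{\ln101}{100}+\frac1{10}\Big)\ell<0.147\,\ell.
\]
Let $S$ be spanned by the eigenvectors of $\Gamma_q$ with eigenvalue greater than $1$. As $\tr\Gamma_q\le\ell$, we have $\dim S\le\ell$. The inequality $x\ln2\le\ln(1+x)$ on $[0,1]$ gives
\[
\E\tr(\Pj_{S^\perp}\Gamma)=\E\tr(\Pj_{S^\perp}\Gamma_q)\le a_q/\ln2<0.22\,\ell.
\]
Fix a finite $0.01$-net, in operator norm, of the projections of rank at most $\ell$. Rounding $\Pj_S$ to this net raises the risk to at most $0.23\,\ell$.

\emph{One rule for all $\Gamma$.}
The admissible matrices form a compact set. For any rule, the risks at $\Gamma$ and $\Gamma'$ differ by at most the nuclear norm of $\Gamma-\Gamma'$ plus $\ell$ times the total variation distance between the laws of the observations. So there is a finite admissible set $\Theta$ such that the worst risk of any rule exceeds its worst risk on $\Theta$ by at most $0.01\,\ell$.

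Consider finite mixtures of rules with outputs in the fixed net. Their risk vectors form a convex subset of $\R^\Theta$. If this set missed $(-\infty,0.24\,\ell)^\Theta$, a separating hyperplane would give a prior on $\Theta$ under which all these rules have risk at least $0.24\,\ell$. This contradicts the first part. Some mixture therefore has risk below $0.24\,\ell$ on $\Theta$, and at most $\ell/4$ at every admissible matrix.
\end{proof}

\subsection{The Protocol}

We now describe the scheme of Proposition~\ref{prop:core}. Put
\[
n_*=16000L^3,\qquad p=2L,\qquad\zeta=\frac{\eta^2}{108Ld(21+H)}.
\]

\subsubsection*{Step 0: Mean Removal and Symmetrization}
As in \cite{RYA,TH}, the agents replace each pair of samples by its difference divided by $\sqrt2$. This gives centered $1$-sub-Gaussian samples with the same covariance. We replace each $F\in\cF$ by the symmetric $d\times d$ matrix $\left(\begin{smallmatrix}0&F^\top\\F&0\end{smallmatrix}\right)$, which preserves distances. Let $A$ be the matrix obtained in this way from $C_{21}$.

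The protocol is recursive. The input to a level is a public matrix $Q\in\R^{d\times n}$ with orthonormal columns, and the output is an estimate of $A_Q=Q^\top AQ$. We start with $Q=I_d$, and the server returns the lower-left block of the resulting estimate. At each level, put $\cG=\{Q^\top FQ:F\in\cF\}$. Ties and choices of bases are settled by fixed public rules.

\subsubsection*{Step 1: Subsampling and Matrix--Vector Products}
Take $N=\lceil c(n+L)/\eta^2\rceil$ fresh samples $\bX_1,\bX_2$, with $c$ large. Split the rows of $Q$ into blocks $Q_1,Q_2$ of heights $d_1,d_2$. Agent~$k$ holds $U_k=Q_k^\top\bX_k/\sqrt N$. The empirical version of $A_Q$ is
\[
M=U_1U_2^\top+U_2U_1^\top.
\]
To compute a \emph{product} $Mx$ for a public unit vector $x$, Agent~$k$ first writes a rounded version $w_k$ of $U_k^\top x$. The agents then write rounded versions of $U_1w_2$ and $U_2w_1$, and the result is their sum. Rounding clips each coordinate to $[-8,8]$ and moves it to a grid of spacing $\zeta/(6\sqrt N)$. Other vectors $x$ are handled by scaling.

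If $n<n_*$, compute $Me_1,\dots,Me_n$ and return the matrix with these columns. Otherwise put $r=\lfloor n/n_*\rfloor$, $\ell=100r$ and $\tau=14\eta\sqrt{n/r}$, and continue.

\subsubsection*{Step 2: Rough Fit}
Draw a public standard Gaussian matrix $\Xi\in\R^{n\times\nu}$, where $\nu=\lceil16(H+5L)/r\rceil$. Use $\nu$ products to compute an approximation $Y$ of $M\Xi$. Choose $G\in\cG$ minimizing $\|Y-G\Xi\|_F$, and put $E=M-G$. For each $G'\in\cG$, let $W(G')$ be spanned by $r$ eigenvectors of $G'-G$ whose eigenvalues are largest in absolute value.

\subsubsection*{Step 3: Localization of the Error}
Put $S_0=\{0\}$ and $\mu_i=32\cdot2^{-i/p}$. For $i=0,1,\dots$, as long as $\mu_i\ge40\tau^2$, run the following \emph{stage}. Write
\[
\Pj_i=\Pj_{S_i^\perp},\qquad D_i=\Pj_iE^2\Pj_i,\qquad\cW_i=\{\Pj_iW(G'):G'\in\cG\}.
\]
The stage consists of $20L$ independent \emph{trials}. In a trial, draw public standard normal vectors $g_t,g_t'\in\R^n$ for $t\le q$, with $q$ as in Proposition~\ref{prop:local}. For each $t$, use $p$ products to approximate
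\begin{equation}\label{eq:draw}
y_t=\sqrt\ell\,(D_i/\mu_i)^{p/2}g_t+g_t'.
\end{equation}
Apply the rule of Proposition~\ref{prop:local} for the family $\cW_i$ to these approximations. Let $S_{i+1}$ be the sum of $S_i$ and the $20L$ subspaces returned by the trials.

\subsubsection*{Step 4: Recursion and Server Reconstruction}
The last subspace in Step 3 has dimension at most $n/2$, as checked in Appendix~\ref{app:core}. Enlarge it to a subspace $S$ of dimension $\lfloor n/2\rfloor$, and let the columns of $R$ be an orthonormal basis of $S$. Run the next level with $QR$ to obtain $\hat A_{QR}$, and return
\[
\hat A_Q=G-\Pj_SG\Pj_S+R\hat A_{QR}R^\top.
\]

\begin{remark}
After Step 2, the error $E$ is small outside one of $e^H$ known subspaces of dimension $r$. Each stage of Step 3 halves an upper bound on $\tr D_i^p$. At the end, $G$ is accurate except on $S\times S$. Ignoring powers of $L$, a level uses $1+H/n$ products at $n/\eta^2$ bits each, for a total of $(n+H)/\eta^2$. Appendix~\ref{app:core} gives the complete proof.
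\end{remark}

\section{Discussion}\label{sec:discussion}

For interactive estimation in operator norm, we have shown that a structured class costs its entropy plus the dimension, up to polylogarithmic factors. No feature of the structure other than its entropy is needed to achieve this. For sparse and low-rank matrices, the saving over one-shot schemes can be nearly a factor of $d$.

\paragraph{Open problems.}
Three questions remain.

\emph{Efficient schemes.}
We search over a net and obtain the localization rule from a minimax argument. It would be useful to attain the same cost in polynomial time for $\mathcal S(s)$, and to reduce the powers of the logarithms.

\emph{Unbalanced splits.}
The bounds in Corollary~\ref{cor:sparse} do not match when both $s$ and $\dmin$ are much smaller than $d$.

\emph{Few samples.}
We use about $\sigma^4d/\eps^2$ samples. Very sparse matrices can be estimated from fewer, and we do not determine the communication cost in that range.

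\appendix

\section{Analysis of the Protocol}\label{app:core}

We prove Proposition~\ref{prop:core}. Since $d\le2^L$, there are at most $L$ levels. Since $\tau\ge\eta\ge2^{-L}$, stage $i$ is run only if $i<2Lp=4L^2$. The dimension reached in Step 3 is therefore at most
\[
4L^2\cdot20L\cdot100r\le n/2,
\]
as required in Step 4. The matrices $Q$ and $G$, the subspaces $S_i$, and the output all range over finite sets. In particular, only finitely many localization rules are used.

Fix a level and condition on all earlier levels. Put $G_*=Q^\top F_*Q$, so that $\|A_Q-G_*\|\le\eta$.

\subsection*{Sampling and Rounding Error Analysis}
The vectors $Q_k^\top X_k$ are centered and $1$-sub-Gaussian. Apply Lemma~\ref{lem:conc} to $U_1U_2^\top$, $U_1U_1^\top$ and $U_2U_2^\top$. Except with probability $2^{-5L}$,
\begin{equation}\label{eq:good}
\|M-A_Q\|\le\eta,\qquad\|U_1\|\le2,\qquad\|U_2\|\le2.
\end{equation}
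Condition on data satisfying \eqref{eq:good}. Then $\|M-G_*\|\le2\eta$ and $\|E\|\le\|M\|+\|G\|\le4$.

No clipping occurs in a product with a unit vector. Each written vector has rounding error at most $\zeta/6$, so the total error is at most $2(2\zeta/6+\zeta/6)=\zeta$. For general $x$, the error is at most $\zeta|x|$. At the last level, the returned matrix is thus within $\eta+\sqrt n\,\zeta\le2\eta$ of $A_Q$. We now consider any other level.

\subsection*{Rough Fit Error Analysis}
For $G'\in\cG$, let $s_r(G')$ be the $r$th largest singular value of $G'-G_*$. Project the columns of $\Xi$ onto the leading $r$ right singular vectors of that matrix. This shows that $\|(G'-G_*)\Xi\|_F^2$ is at least $s_r(G')^2$ times a $\chi^2_{r\nu}$ variable. By the Chernoff bounds and a union bound, except with probability $2e^{-5L}$,
\[
\|\Xi\|_F^2\le2n\nu,\qquad\|(G'-G_*)\Xi\|_F^2\ge\tfrac12\,r\nu\,s_r(G')^2\quad\text{for all }G'\in\cG.
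\]
Assume that these inequalities hold. By the choice of $G$,
\[
\|(G-G_*)\Xi\|_F\le2\|Y-G_*\Xi\|_F\le2(\zeta+2\eta)\|\Xi\|_F\le6\eta\sqrt{2n\nu}.
\]
Hence $s_r(G)\le12\eta\sqrt{n/r}$. Since $E=(M-G_*)+(G_*-G)$, it follows that
\begin{equation}\label{eq:outside}
|Ex|\le\tau|x|\qquad\text{for all }x\perp W(G_*).
\end{equation}

\subsection*{Localization Error Analysis}
We show that, with high probability, every stage preserves the inequality
\begin{equation}\label{eq:invariant}
\tr D_i^p\le\mu_i^p.
\end{equation}
It holds at $i=0$, because $\tr D_0^p\le n16^p\le32^p$. Suppose that it holds at the start of stage $i$, and condition on everything before that stage. Write $D=D_i$, $\mu=\mu_i$ and $\Gamma=\ell(D/\mu)^p$. The exact vectors \eqref{eq:draw} are independent $N(0,I+\Gamma)$ vectors.

\paragraph{Admissibility.}
By \eqref{eq:invariant}, $\tr\Gamma\le\ell$. Let $W=\Pj_iW(G_*)\in\cW_i$. If $x\perp W$, then $\Pj_ix\perp W(G_*)$. So \eqref{eq:outside} gives $x^\top Dx=|E\Pj_ix|^2\le\tau^2|x|^2$. Consequently
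\[
\|D^{1/2}\Pj_{W^\perp}D^{1/2}\|=\|\Pj_{W^\perp}D\Pj_{W^\perp}\|\le\tau^2.
\]
By H\"older's inequality and $n^{1/p}\le2$,
\[
\tr(\Pj_{W^\perp}D^p)\le\tau^2\tr D^{p-1}\le\tau^2n^{1/p}(\tr D^p)^{1-1/p}\le2\tau^2\mu^{p-1}.
\]
Thus $\tr(\Pj_{W^\perp}\Gamma)\le2\ell\tau^2/\mu\le\ell/20$, and $\Gamma$ is admissible for $\cW_i$.

\paragraph{Effect of rounding.}
Applying $D$ to a vector $x$ uses two products. As $\|E\|\le4$, the error is at most $4\zeta|x|+5\zeta|x|=9\zeta|x|$. We also have $\|D/\mu\|\le1$ and $\mu\ge\eta^2$. Put $\theta=9\zeta/\eta^2$, and note that $L\theta\le1$. After $p/2=L$ applications of $D/\mu$ to $g_t$, the error is at most
\[
\big((1+\theta)^L-1\big)|g_t|\le2L\theta|g_t|.
\]
The total variation distance between $N(a,I)$ and $N(a',I)$ is at most $|a-a'|$. Condition on the $g_t$, use this bound, and then average. The laws of the computed and the exact vectors in one trial differ in total variation by at most
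\[
q\sqrt\ell\cdot2L\theta\sqrt n\le\frac{18Ld(21+H)\zeta}{\eta^2}=\frac16.
\]

\paragraph{Progress in one stage.}
By Proposition~\ref{prop:local} and Markov's inequality, each trial returns a subspace $S'$ with $\tr(\Pj_{S'^\perp}\Gamma)\le\ell/2$ with probability at least $1/2-1/6=1/3$. Some trial does so except with probability $(2/3)^{20L}\le2^{-11L}$.

In that case $\Pj_{i+1}\preceq\Pj_{S'^\perp}$, and $D_{i+1}=\Pj_{i+1}D\Pj_{i+1}$. Choose an orthonormal eigenbasis $(v_j)$ of $D_{i+1}$ on $S_{i+1}^\perp$. Jensen's inequality gives
\[
\tr D_{i+1}^p=\sum_j(v_j^\top Dv_j)^p\le\sum_jv_j^\top D^pv_j\le\tr(\Pj_{S'^\perp}D^p)\le\frac{\mu^p}2=\mu_{i+1}^p.
\]
This proves \eqref{eq:invariant} for $i+1$.

When Step 3 stops, $\|\Pj_iE\|^2=\|D_i\|\le\mu_i<40\tau^2$. Enlarging the subspace preserves this bound, so $\|\Pj_{S^\perp}E\|\le7\tau$.

\subsection*{Total Error and Resource Bounds}
Put $X=A_Q-G$. By \eqref{eq:good}, $\|\Pj_{S^\perp}X\|\le7\tau+\eta$. Step 4 gives
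\[
A_Q-\hat A_Q=\Pj_{S^\perp}X+\Pj_SX\Pj_{S^\perp}+R(A_{QR}-\hat A_{QR})R^\top.
\]
Since $X$ is symmetric and $n/r\le2n_*$, each level adds at most $2(7\tau+\eta)=O(L^{3/2}\eta)$ to the error. The total error is $O(L^{5/2}\eta)$. The total failure probability is at most
\[
L\big(2^{-5L}+2e^{-5L}+4L^22^{-11L}\big)\le2^{-L}.
\]

The resource bounds hold for all inputs. Since $\ln(N/\zeta)=O(L)$, one product costs $O(L(n+L)/\eta^2)$ bits. A level with $n\ge n_*$ has $q=O(1+L^3H/n)$ and $\nu=O(L+L^3H/n)$. It uses at most
\[
\nu+4L^2\cdot20L\cdot qp=O(L^4+L^7H/n)
\]
products, and hence $O((L^5n+L^8H)/\eta^2)$ bits. The last level uses $O(L^7/\eta^2)$ bits. Summing over levels gives $O(L^9(d+H)/\eta^2)$ bits and $O((d+L^2)/\eta^2)$ samples.

All draws within a stage can be computed in parallel, as can the products of Step 2 and those of the last level. The number of rounds is therefore $O(L\cdot L^2\cdot p)=O(L^4)$. \qed

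\section{Proof of Achievability Theorems}\label{app:theorems}

Throughout, $\sigma=1$ and $\eta_j=2^{-j}$.

\subsection{Proof of Theorem~\ref{thm:upper}}
Take $L=\lceil c_1\ln(4d/\eps)\rceil$, with $c_1$ large, and $\kappa=c_0L^{5/2}$. Let $J$ be the least integer with $\kappa\eta_J\le\eps/2$, so that $\eta_J>\eps/(4\kappa)$. Let $t$ be the least integer with $2^t\ge2\kappa$.

By the definition of local entropy, the part of $\cK$ in any ball of radius $2\delta$ is covered by at most $e^{H_\cK(\delta)}$ balls of radius $\delta$ centered in $\cK$. Apply this $t$ times. The part of $\cK$ in any ball of radius $2\kappa\eta_j$ then has an $\eta_j$-net in $\cK$ whose log-cardinality is at most
\[
H_j:=\sum_{i=0}^{t-1}H_\cK(2^i\eta_j)\le\frac{4^t}{3}\,\eta_j^2\,\Psi_\cK(\eta_j)\le6\kappa^2\eta_j^2\,\Psi_\cK(\eta_j).
\]
Section~\ref{sec:packing} also gives $H_j\le td^2\ln5$. For large $c_1$, we therefore have $2^L\ge(d+H_j)/\eta_j$ for $j\le J$, as well as $J\le L$ and $3L2^{-L}\le\eps/2$.

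Start from $\hat C^{(0)}=0$. For $j=1,\dots,J$, take such a net of $\cK\cap\Ball(\hat C^{(j-1)},2\kappa\eta_j)$, or $\{0\}$ if that set is empty. Run Proposition~\ref{prop:core} with this family, accuracy $\eta_j$ and fresh samples, and call the result $\hat C^{(j)}$. Return $\hat C^{(J)}$ if its norm is at most $2$, and zero otherwise.

Let $C_{21}\in\cK$. By induction, $\|\hat C^{(j)}-C_{21}\|\le\kappa\eta_j$ for all $j\le J$, except with probability $L2^{-L}$. The error never exceeds $3$, so its expectation is at most $\eps/2+3L2^{-L}\le\eps$. The number of bits is
\[
O\Big(L^9\sum_{j=1}^J\big(d/\eta_j^2+\kappa^2\Psi_\cK(\eta_j)\big)\Big)
=O\Big(L^{15}\big(d/\eps^2+\Psi_\cK(\eps/(4\kappa))\big)\Big).
\]
The scheme uses $O(L^5)$ rounds and $O(L^7d/\eps^2)$ samples. Since $\ln(4d/\eps)>2$ and $\Psi_\cK$ is nonincreasing, a large enough exponent in $\lambda$ absorbs all these factors. \qed

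\subsection{Proof of Theorem~\ref{thm:oracle}}
Put $L=\lceil2\log_2(2B)\rceil$, $\kappa=c_0L^{5/2}$ and $H_j=B\eta_j^2/(c_2L^{10})$, with $c_2$ large. Call $j\ge0$ \emph{active} if
\[
H_j\ge d\qquad\text{and}\qquad m\eta_j^2\ge c_2L^2d.
\]
The active indices form an initial segment. Each has $\eta_j\ge B^{-1/2}$, so there are at most $L$ of them, and $(d+H_j)/\eta_j\le2B^{3/2}\le2^L$.

Let $\cF_j=\{F\in\cF\cap\Ball(2):\Lambda(F)\le H_j\}$, replaced by $\{0\}$ if it is empty. The assumption on $\Lambda$ gives $\ln|\cF_j|\le H_j$. For all active $j$ in parallel, run Proposition~\ref{prop:core} with $\cF_j$ and $\eta_j$ on the same samples. Call the results $\hat C^{(j)}$. For large $c_2$, this uses at most $B$ bits and $m$ samples, in $O(L^4)$ rounds.

Choose the largest active $j$ for which
\[
\Ball(1)\cap\bigcap_{i\le j}\Ball(\hat C^{(i)},\kappa\eta_i)
\]
is nonempty, and return a point of that set. If there is no such $j$, return zero. The error never exceeds $2$.

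Fix $F\in\cF$ and put
\[
\eta_*=\max\left\{\|C_{21}-F\|,\ \sqrt{c_2L^{10}(d+\Lambda(F))/B},\ \sqrt{c_2L^2d/m}\right\}.
\]
If $\eta_*>1$, the error is at most $2\eta_*$. Otherwise let $j_*$ be the largest index with $\eta_{j_*}\ge\eta_*$. Every $j\le j_*$ is active, and satisfies $F\in\cF_j$ and $\|C_{21}-F\|\le\eta_j$. Except with probability $L2^{-L}\le\eta_*$, the intersection for $j_*$ therefore contains $C_{21}$. The output then lies in $\Ball(\hat C^{(j_*)},\kappa\eta_{j_*})$ as well, and its error is at most $2\kappa\eta_{j_*}\le4\kappa\eta_*$.

In both cases the expected error is $O(\kappa\eta_*)$. Since $\kappa L^5=O(\ln^8B)$, taking the infimum over $F$ proves the theorem. \qed

\subsection{Proof of Corollaries~\ref{cor:sparse} and~\ref{cor:other}}

\paragraph{Upper bounds.}
The class $\mathcal S(s)$ is a union of at most $d^{2s}$ unit balls of $s$-dimensional spaces. For $\eta\le1$, it has an $\eta$-net of log-cardinality at most $s\ln(3d^2/\eta)$. The classes (a), (b) and (d) lie in $\mathcal S(s)$ with $s\le2nb$. Toeplitz matrices form a space of dimension $2n-1$. A matrix in (c) is a product $UV^\top$ of two $n\times b$ matrices of norm at most $1$, so that class has an $\eta$-net of log-cardinality at most $2nb\ln(6/\eta)$.

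For any class, $H_\cK(\delta)$ is at most the log-cardinality of a $(\delta/2)$-net. Theorem~\ref{thm:upper} now gives all the bounds on $B^*$ from above.

For adaptation, take a $B^{-1/2}$-net $\mathcal N_s$ of each $\mathcal S(s)$ as above. On their union, set
\[
\Lambda(F)=\min\{s+\ln|\mathcal N_s|:F\in\mathcal N_s\}.
\]
Then $\sum_Fe^{-\Lambda(F)}\le\sum_{s\ge1}e^{-s}<1$, and Theorem~\ref{thm:oracle} applies.

\paragraph{Lower bounds.}
The class $\mathcal S(s)$ contains the unit ball of a linear space of dimension $s$. Each class in Corollary~\ref{cor:other} contains one of dimension at least $nb$. For (a), use $b$ cyclic diagonals; for (c) and (d), use $b$ fixed rows. The sets in (b) and (e) are themselves such balls.

If the dimension is $t$ and $40\eps\le1/8$, Section~\ref{sec:packing} gives $H_{\cK\cap\Ball(1/8)}(20\eps)\ge t\ln2$. Theorem~\ref{thm:entropy} then yields $B^*(\cK,\eps)=\Omega(t/\eps^2)$. For $\mathcal S(s)$, Theorem~\ref{thm:dimension}(i) supplies the term $\dmin/\eps^2$.

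Finally, apply Theorem~\ref{thm:dimension}(ii) to $\mathcal S(s)$ with $t=s\wedge\dmin$, naming the agents so that $d_2\ge d_1$. Apply it to (c) and (d) with $t=n$. This gives the one-shot bounds. \qed

\end{document}
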